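# HOW MANY CUBES DOES EDGE ESTIMATION NEED? A PHASE TRANSITION IN DIMENSIONS THREE AND HIGHER

Claude

*Autonomous unpublished manuscript*

Suppose that a two-valued image on $m$ cubic cells of $[0,1]^d$ is observed in independent Gaussian noise, with known levels and a fixed, known signal-to-noise ratio $\theta$ per cell. Both regions are connected and have volume bounded below, and the edge between them has bounded area. No smoothness is assumed. The minimax risk in symmetric difference is then of order $m^{-1/d}$. We ask how many cells a sequential procedure must read, in expectation and in the worst case, to attain this order. For $d\ge3$ there is a critical ratio $\theta_c\in(0,\infty)$. Above it the answer has exact order $m^{1-1/d}(\log m)^{d-1}$, and below it the answer is larger by a power of $m$. A randomized cube splitting algorithm needs only $O(m^{1-1/(d(d-1))})$ cells at every $\theta$. This order is optimal below a positive constant $\theta_0\le\theta_c$. Both constants are asymptotic to $(2\log d)^{1/2}$ as $d\to\infty$; the exact order for $\theta_0\le\theta\le\theta_c$ is left open. In the plane, $O(m^{1/2}\log^2m)$ cells suffice at every $\theta$.

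*AMS 2020 Subject Classification:* Primary 62H35, 62L05; Secondary 62C20, 60K35.

*Key words and phrases:* Change-point, coarse-to-fine search, image analysis, minimax rate, query complexity, symmetric difference, unpredictable paths.

**1. Introduction.** This article is about how much of a noisy image must be inspected in order to locate an edge. Müller and Song (1994) proposed to estimate a connected plateau set by fitting large cubes of pixels and then splitting only the cubes near the current boundary. The attraction is that few cubes are examined. Their theorem, however, concerns a global maximizer and not the algorithm. It does not say whether the work can be confined to the vicinity of the edge without losing accuracy, or how much work is unavoidable.

The classical minimax theory (Korostelev and Tsybakov (1993)) uses every observation. Savings from sequential sampling are known when the edge is regular; see Korostelev (1999) and Locatelli, Carpentier and Kpotufe (2018) for smooth boundary fragments, and Horev et al. (2015) for the detection of long straight edges. The closest work is that of Castro, Willett and Nowak (2005). For edges of box-counting dimension $d-1$ that satisfy a "cusp-free" condition, their coarse-to-fine schemes achieve rate exponents arbitrarily close to $1/(d-1)$. Accuracy $m^{-1/d}$ then costs roughly $m^{1-1/d}$ observations, which is the number of cells on the edge. The noise level does not enter this exponent.

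We show that when the regions are only required to be connected, with an edge of bounded area, the exponent does depend on the noise level in every dimension $d\ge3$. The change occurs exactly where a thin filament ceases to be reliably detectable. The detection of paths in noise was studied by Arias-Castro, Candès, Helgason and Zeitouni (2008) and by Berger and Peres (2013), using the unpredictable paths of Benjamini, Pemantle and Peres (1998) and Häggström and Mossel (1998). The fact that faint paths can be hidden when $d\ge3$ comes from that literature. To our knowledge, the transition in the cost of edge estimation and the orders found below are new.

We use the fixed design model of Müller and Song with Gaussian errors. A regular grid of $n$ pixels in $[0,1]^d$ is aggregated into $m=N^d$ congruent cubes, called *cells*, where $N$ is a power of two. The plateau set $B$ is a union of cells. Pixel values are independent and normal with variance $\sigma^2$, and with mean $c_1$ on $B$ and $c_2$ elsewhere. We take $c_1,c_2,\sigma$ as known. The standardized cell means are then sufficient, and they satisfy

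$$Y_x=\theta 1_B(x)+\xi_x,\qquad x\in\Lambda=\{0,\dots,N-1\}^d, \tag{1}$$

where the $\xi_x$ are independent $\mathcal N(0,1)$ and $\theta=|c_1-c_2|(n/m)^{1/2}/\sigma$. We let $m\to\infty$ with $\theta$ fixed. This covers single pixels with a constant jump, and also shrinking jumps with correspondingly larger cells. For comparison, the consistency condition of Müller and Song amounts to $\theta^2/\log n\to\infty$.

Section 2 gives the assumptions and the Theorem. Section 3 describes the two algorithms that attain the upper bounds, and Section 4 illustrates the lower bounds in three dimensions. The proofs are in Section 5.

**2. The Cost of an Edge Estimate.** Two cells are *neighbors* if they share a face, and they *touch* if they share a point. Connectedness refers to neighbors, and distances are in the maximum norm. Cells of $B$ have *color* 1 and the others color 0. Put $S=N^{d-1}=m^{1-1/d}$. Fix $d\ge2$, $L\ge2$ and $0<\eta<1/2$. We assume the following.

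(A1) Both $B$ and $\Lambda\setminus B$ are connected.

(A2) At most $LS$ pairs of neighbors have different colors, and $\eta m\le|B|\le(1-\eta)m$.

(A3) The data follow (1), with $\theta>0$ known and fixed.

The first part of (A2) says that the edge has area at most $L$ in $[0,1]^d$.

A *procedure* reads values $Y_x$ one at a time and then returns a set $\hat B\subset\Lambda$. Its choices may depend on earlier values and on independent randomization. A cell read twice gives the same value. The *cost* is the number of cells read. Define

$$Q_m(K)=\inf\Big\{\sup_B E_B(\text{cost}):\ \sup_B E_B|\hat B\triangle B|\le KS\Big\},$$

where the infimum is over procedures and the suprema are over sets satisfying (A1) and (A2). In Lebesgue measure, the constraint says that the risk is at most $Km^{-1/d}$.

The critical ratio is defined by a testing problem. For $\ell\ge2$ let $\Lambda_\ell=\mathbb Z^d\cap([1,\ell]\times[-2\ell,2\ell]^{d-1})$. A *link* of length $\ell$ is a connected set $A\subset\Lambda_\ell$ with three properties: its complement in $\mathbb Z^d$ is connected; it meets $\{x_1=1\}$ exactly in $e_1=(1,0,\dots,0)$; and it meets $\{x_1=\ell\}$ in exactly one cell, its *end*. For a probability distribution $\pi$ on finite sets put

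$$Z_\pi=\sum_A\pi(A)\exp\Big\{\theta\sum_{x\in A}Y_x-\theta^2|A|/2\Big\}.$$

With $E_0$ denoting expectation under pure noise, let

$$\rho_\ell(\theta)=\max_\pi E_0\min(1,Z_\pi),\qquad \theta_c=\inf\Big\{\theta>0:\ \inf_{\ell\ge2}\ell^d\rho_\ell(\theta)=0\Big\}, \tag{2}$$

where $\pi$ ranges over distributions on links of length $\ell$. Thus $\rho_\ell$ is the smallest sum of error probabilities for testing noise against a link drawn from the least favorable prior.

Constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $d,\theta,L,\eta$, but not on $m$, $K$ or $B$.

THEOREM. *Assume* (A1)–(A3). *Every procedure has $\sup_BE_B|\hat B\triangle B|\gtrsim S$ for large $m$. For $d\ge3$ there is a constant $\theta_0=\theta_0(d)$ with*

$$0<\theta_0\le\theta_c\le\{2\log(2d-1)\}^{1/2},\qquad \lim_{d\to\infty}\frac{\theta_0^2}{2\log d}=1. \tag{3}$$

*Moreover, there is $K_0=K_0(d,\theta,L,\eta)$ such that the following hold for large $m$ and all $K_0\le K\le m^{1/(2d^3)}$.*

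(a) *If $d\ge3$ and $\theta>\theta_c$, then*
$$Q_m(K)\asymp m^{1-1/d}(\log m)^{d-1}.$$
*The lower bound holds for every $\theta$.*

(b) *If $d\ge3$ and $\theta<\theta_c$, then $Q_m(K)\ge m^{1-1/d+\varepsilon}$ for some $\varepsilon=\varepsilon(d,\theta)>0$.*

(c) *If $d\ge3$ and $\theta<\theta_0$, then*
$$Q_m(K)\asymp K^{-1}m^{1-1/(d(d-1))}.$$
*The upper bound holds for every $\theta$.*

(d) *If $d=2$, then $Q_m(K)\lesssim m^{1/2}(\log m)^2$ for every $\theta$. For fixed $K$, $\liminf m^{-1/2}Q_m(K)>0$.*

The minimax rate can therefore always be attained from a polynomially small fraction of the cells. The stronger hope behind cube splitting is that the work should be comparable to the size of the edge. Up to logarithms, this hope is justified in the plane, and for $d\ge3$ when $\theta>\theta_c$. When $d\ge3$ and $\theta<\theta_c$ it fails for every algorithm, even if the required accuracy is relaxed by a small power of $m$.

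We do not know whether one may take $\theta_0=\theta_c$. On $[\theta_0,\theta_c]$ the Theorem gives upper and lower bounds that do not match. By (3), the relative length of this interval tends to zero as $d\to\infty$.

**3. The Probing and Tracing Algorithms.** From now on a *cube* is a dyadic subcube of $\Lambda$, and sums over sides $s$ run over powers of two. A cube is *mixed* for a set $A$ if it meets both $A$ and its complement, and *pure* otherwise. If no set is named, $B$ is meant. Let

$$\nu_C(A)=\sum_{C'\subset C,\ C'\text{ mixed for }A}\operatorname{side}(C')^{1/2}.$$

With $\kappa=2+2^{d+1}\log3$, the *local fit* on a cube $C$ is

$$F_C=\operatorname*{argmax}_{A\subset C}\Big\{\sum_{x\in A}(\theta Y_x-\theta^2/2)-\kappa\nu_C(A)\Big\}. \tag{4}$$

We regard $F_C$ as a coloring of $C$. It is a weighted form of dyadic CART (Donoho (1997)) and is computed in time $O(|C|)$ by the usual bottom-up recursion.

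*Probing.* The first algorithm splits a cube only after it has found evidence of both colors in it. Put $c_\theta=\min(1,\theta^2/8)$ and fix a power of two $s_0$ with

$$\sum_{s\ge s_0}3e^{-c_\theta\sqrt s}\le\tfrac12. \tag{5}$$

A *probe* of depth $r$ for color $a$ at a cell $x$ computes the local fits on the cubes of sides $s_0,2s_0,\dots,r$ containing $x$, in this order. It *fails*, and stops, as soon as one of these fits has no cell of color $a$. Otherwise it *succeeds*.

Let $r(s)$ be the largest power of two not exceeding $s^{1/(4d)}$, and let numbers $b(s)\ge s^{3/4}$ be given. Starting from $C=\Lambda$, treat a cube $C$ of side $s$ as follows.

1. If $s<s_0^{4d}$, color $C$ by $F_C$ and do nothing further with it.
2. Otherwise mark each cell of $C$ independently with probability $1/b(s)$. For each color, run probes of depth $r(s)$ at the marked cells until one succeeds or the marks are exhausted.
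3. If both colors have a success, split $C$ and treat its $2^d$ children in the same way. Otherwise give all of $C$ the successful color, or color 0 if there is none.

*Tracing.* The second algorithm is for $\theta>\theta_c$. Let $\delta>0$ be a small constant depending only on $d$. By Lemma 5.4 below we can fix $\ell$ with $2d(4\ell)^d\rho_\ell\le\delta$, together with a test for links whose error probabilities are at most $\rho_\ell$. Let $u\in[\ell,2\ell)$ and $g\in[\log m,2\log m)$ be powers of two. Cubes of side $u$ are *blocks* and cubes of side $gu$ are *tiles*. The *window* of a tile is its union with all tiles touching it.

To look for color 1 we apply the link test to $Y$, and to look for color 0 we apply it to $\theta-Y$. In both cases values outside $\Lambda$ are replaced by independent $\mathcal N(0,1)$ variables. A block is *$a$-flagged* if the test finds a link of color $a$ starting at some cell within distance $\ell$ of the block, in one of the $2d$ axis directions.

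For a set $A$ of blocks, let $\tau(A)$ count the cubes of side between $u$ and $gu$ that meet $A$. Color $a$ is *seen* at a tile if some set $A$ of $a$-flagged blocks in its window satisfies

$$|A|-2^{-d-4}\tau(A)\ge g/4. \tag{6}$$

This too is decided by a bottom-up recursion in linear time. A tile is *active* if both colors are seen at it. The algorithm is as follows.

1. Draw $\lceil3\eta^{-1}\log m\rceil$ independent uniform cells. Join consecutive ones by shortest lattice paths, and examine every tile that these paths meet.
2. Whenever a tile is found active, examine all tiles touching it. Continue until no new tile arises.
3. Color each tile found active by its local fit. In each connected component of the remaining tiles, choose one examined tile, and color the whole component by comparing the mean of that tile with $\theta/2$.

**4. A Three-Dimensional Example.** We describe informally the images behind the lower bounds. Let $d=3$ and let $D$ be of order $N^{1/2}$. The set $B$ contains the lower half of $\Lambda$. Vertical poles, one cell thick and $D$ cells apart, rise from it. The upper half is divided into about $N^{3/2}$ rooms of side $D$.

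In a room, a stalk of length about $D$ may grow from the pole and end in a solid head. The volume of the head is a large multiple of $KD$. All poles and stalks together have about $N^2$ cells, so the edge has bounded area. The heads together have more than $KN^2$ cells, so most of them must be found.

If the stalks cannot be followed, each head has to be found by blind search. This takes about $D^3/(KD)$ reads per room, or $N^{5/2}/K$ in all. If they can be followed, it is enough to read a tube of radius about $\log N$ around each pole and stalk, which takes $N^2\log^2N$ reads. These are the orders in (c) and (a), compared with $N^3$ for the whole image.

**5. Proof of the Theorem.** Throughout, $m$ is large. We first prove the upper bounds. Let $\Gamma$ be the set of cells of $B$ that have a neighbor of color 0. Let $\mathcal K$ consist of $\Lambda$ and all children of mixed cubes, and let $k_s$ be the number of cubes of side $s$ in $\mathcal K$. Every mixed cube belongs to $\mathcal K$.

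LEMMA 5.1. *Under* (A1) *and* (A2), *any two cells of $\Gamma$ are joined by a chain of touching cells of $\Gamma$, and $\Gamma$ meets $O(S/s)$ cubes of side $s$. Hence*

$$k_s\lesssim\min(S/s,\ m/s^d),\qquad \nu_\Lambda(B)\lesssim S. \tag{7}$$

PROOF. We follow Timár (2013). Suppose that $\Gamma$ splits into two nonempty parts that do not touch. Divide the pairs of differently colored neighbors into two classes, according to the part containing their $B$-cell. No unit square of the lattice contains pairs from both classes, so every unit square contains an even number of pairs from the first class. Unit squares generate all cycles of $\Lambda$ modulo 2, so the same is true of every cycle. But (A1) provides a cycle with exactly one pair from each class. This proves the first claim.

A walk around a spanning tree of $\Gamma$ has fewer than $2|\Gamma|\le2LS$ points. Any $s$ consecutive points of it meet at most $2^d$ cubes of side $s$. This proves the second claim. Every mixed cube meets $\Gamma$, and (7) follows. ∎

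LEMMA 5.2. *For every $B\subset\Lambda$ and every cube $C$,*

$$E\exp\{\theta^2|F_C\triangle(B\cap C)|/8+\nu_C(F_C)\}\le3\exp\{\kappa\nu_C(B)/2\}. \tag{8}$$

PROOF. This is the standard coding argument for penalized likelihood (compare Barron and Cover (1991)). If $F_C=A$, the criterion in (4) is at least as large at $A$ as at $B\cap C$. Markov's inequality, applied to the exponential of half the difference, gives

$$P(F_C=A)\le\exp\{-\theta^2|A\triangle(B\cap C)|/8-\kappa[\nu_C(A)-\nu_C(B)]/2\}.$$

Encode $A$ by listing its dyadic tree in depth-first order, with the symbols 0, 1 and "split". This is a prefix code, and the word for $A$ has length at most $1+2^d\nu_C(A)$. By Kraft's inequality,

$$\sum_Ae^{(1-\kappa/2)\nu_C(A)}=\sum_A3^{-2^d\nu_C(A)}\le3.$$

Summing over $A$ gives (8). ∎

We record three consequences for a cube $C$ of side $s$. By Jensen's inequality,

$$E|F_C\triangle(B\cap C)|\lesssim1+\nu_C(B). \tag{9}$$

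If $C$ is pure, a wrong fit is either mixed or wrong at every cell, so

$$P(F_C\ne B\cap C)\le3e^{-c_\theta\sqrt s}. \tag{10}$$

Call $C$ *deficient* in color $a$ if it has fewer than $(4\kappa+8)\theta^{-2}\nu_C(B)$ cells of that color. If $C$ contains color $a$ and is not deficient in it, then

$$P(F_C\text{ has no cell of color }a)\le3e^{-c_\theta\sqrt s}. \tag{11}$$

For pure $C$ this follows from (10). For mixed $C$, (8) bounds the probability by $3e^{-\nu_C(B)}$, and $\nu_C(B)\ge\sqrt s$.

LEMMA 5.3. *For every $B\subset\Lambda$, the probing algorithm satisfies*

$$E|\hat B\triangle B|\lesssim\sum_sk_sb(s),\qquad E(\mathrm{cost})\lesssim\sum_sk_s\{s^d/b(s)+s^{1/4}\}.$$

*The second bound holds even if repeated reads are counted.*

PROOF. Draw marks in advance for all cubes, whether or not the algorithm reaches them. Cubes of $\mathcal K$ with side less than $s_0^{4d}$ contribute $O(1)$ each to the loss and to the cost. Consider the larger ones, and write $r=r(s)$, so that $r^d\le s^{1/4}$.

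A pure cube of side $s$ can be split only if one of its subcubes of side $r$ has a wrong fit. By (10) this has probability at most $3s^de^{-c_\theta\sqrt r}$. All the loss and cost incurred inside the cube is $O(s^{d+1})$. Such splits therefore contribute $O(1)$ in expectation for each pure cube of $\mathcal K$. Apart from them, the algorithm visits only cubes of $\mathcal K$.

*Loss.* Call a cell *good* if no cube containing it is deficient in its color. The maximal cubes deficient in a given color are disjoint. Hence the number of cells that are not good is $O(\nu_\Lambda(B))=O(\sum_s k_s\sqrt s)$.

Fix $C\in\mathcal K$ of side $s$ and a color $a$, and suppose that $C$ has $w\ge1$ good cells of that color. Let $X$ be the number of these at which a probe for $a$ would succeed. By (5) and (11), $EX\ge w/2$. Probes in different cubes of side $r$ are independent, so $\operatorname{Var}X\le wr^d$ and $P(X<w/4)\le16r^d/w$. The marks are independent of the data. Hence

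$$w\,P(\text{color }a\text{ has no success in }C)\le16r^d+we^{-w/(4b(s))}\lesssim b(s).$$

If the algorithm stops at $C$, cells of color $a$ are colored wrongly only when $a$ has no success. Summing over $C$ and $a$ gives the first bound.

*Cost.* Each cube has at most two successful probes, which cost $O(s^{1/4})$.

Consider a failing probe that starts in a pure cube of side $r$. If it stops at side $s'>s_0$, then the fit at side $s'/2$ or at side $s'$ is wrong. By (10), the expected cost of such a probe is $O(1)$. These probes therefore contribute $O(s^d/b(s))$ per cube.

Finally, there are at most $k_r$ mixed cubes of side $r$. At level $s$, probes starting in them have total expected cost $O(k_rr^{2d}/b(s))=O(k_rs^{-1/4})$. Summed over $s$, this is $O(\max_rk_r)$. ∎

*Upper bounds in* (c) *and* (d). For $d\ge3$ put $D_*=N^{1/(d-1)}$, so that $S=m/D_*^{d-1}$. For $1\le M\le D_*$ take

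$$b(s)=M\max(s^{3/4},\ s^{3/2}D_*^{-1/2}).$$

By (7) and Lemma 5.3, the expected loss is at most a constant times

$$M\Big\{\sum_sSs^{-1/4}+\sum_{s\le D_*}S(s/D_*)^{1/2}+\sum_{s>D_*}ms^{3/2-d}D_*^{-1/2}\Big\}\lesssim MS.$$

The expected cost is at most a constant times

$$S+\frac{D_*^{1/2}}M\Big\{\sum_{s\le D_*}Ss^{d-5/2}+\sum_{s>D_*}ms^{-3/2}\Big\}\lesssim\frac m{MD_*}.$$

Taking $M=K/K_0$ with $K_0$ large gives the upper bound in (c). For $d=2$ take $b(s)=\max(s^{3/4},s/\log m)$. Since $k_s\lesssim S/s$, the expected loss is $O(S)$ and the expected cost is $O(S\log^2m)$.

We turn to the testing problem (2). For $0<\lambda<1$ let

$$T_\lambda f(y)=Ef(\lambda y+\sqrt{1-\lambda^2}\,\xi),$$

where $\xi$ is a standard normal vector. We use the following case of the reverse hypercontractive inequality of Borell (1982): for positive integrable $f$,

$$E_0\log T_\lambda f\ge(1-\lambda^2)^{-1}\log E_0f^{1-\lambda^2}. \tag{12}$$

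LEMMA 5.4. (i) *There is a test on $\Lambda_\ell$, nondecreasing in each observation, whose error probability is at most $\rho_\ell$ under noise and under every link.*

(ii) *The function $\rho_\ell$ is nonincreasing, and $\theta_c^2\le2\log(2d-1)$.*

(iii) *If $\theta<\theta_c$, then for every $\ell\ge2$ there is a distribution $\pi_\ell$ on links of length $\ell$ with a common end such that $E_0(-\log Z_{\pi_\ell})\lesssim\log\ell$.*

PROOF. (i) Let $\pi$ attain the maximum in (2), and reject noise when $Z_\pi\ge1$. This event has probability at most $\rho_\ell$ under noise. Since $P_0(Z_\pi=1)=0$, the derivative of $E_0\min(1,Z_\pi)$ in the direction of a point mass at a link $A$ is

$$P_A(Z_\pi<1)-E_0[Z_\pi1\{Z_\pi<1\}].$$

It is nonpositive, so $P_A(Z_\pi<1)\le\rho_\ell$.

(ii) For $\theta<\theta'$, a direct calculation gives $Z_\pi^{\theta}=T_{\theta/\theta'}Z_\pi^{\theta'}$. Monotonicity follows by Jensen's inequality.

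Now suppose $\theta>\beta>\{2\log(2d-1)\}^{1/2}$. Reject noise if some self-avoiding path of $\ell$ cells starting at $e_1$ has sum at least $\beta\ell$. There are $O((2d-1)^\ell)$ such paths, and every link contains one. Both error probabilities are therefore exponentially small in $\ell$, and their sum bounds $\rho_\ell(\theta)$.

(iii) Fix $\theta'\in(\theta,\theta_c)$. By (2), $\rho_\ell(\theta')\gtrsim\ell^{-d}$. Decompose a maximizing prior according to the end of the link. There are $O(\ell^{d-1})$ possible ends, and $\min(1,\cdot)$ is increasing and subadditive. One of the conditional priors, say $\pi_\ell$, thus has

$$E_0\min(1,Z^{\theta'}_{\pi_\ell})\gtrsim\ell^{-2d}.$$

Apply (12) with $f=Z^{\theta'}_{\pi_\ell}$ and $\lambda=\theta/\theta'$, using $f^{1-\lambda^2}\ge\min(1,f)$. ∎

*Upper bound in* (a). We first claim that if $x$ has color $a$, then a translated and rotated link of color $a$ starts within distance $\ell$ of $x$.

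By (A1) and (A2) there is a path of color $a$ from $x$ that reaches distance $\ell$. Stop it when it first does so, say in the positive first direction. Keep the part from its last visit to the hyperplane at height $x_1+1$. Add to this part the finite components of its complement in $\mathbb Z^d$. They lie in its bounding box, strictly between the two extreme hyperplanes. They have color $a$, because the other color class is connected and large. The resulting set is a link, which proves the claim.

By Lemma 5.4(i), a block containing color $a$ thus fails to be $a$-flagged with probability at most $\delta$. A block with no cell of color $a$ within distance $3\ell$ is $a$-flagged with probability at most $\delta$, by a union bound. Blocks whose index vectors agree modulo 7 have independent flags. Hence any $k$ blocks include at least $7^{-d}k$ with independent flags.

Suppose that color $a$ occurs within distance 1 of a tile. A path of this color leaves the window, so the window contains a connected set of $g$ blocks, each containing color $a$. By the spanning tree argument of Lemma 5.1, this set has $\tau\le2^{d+2}g$. If at least half of its blocks are flagged, those blocks satisfy (6). So $a$ fails to be seen with probability at most $2^g\delta^{7^{-d}g/2}$.

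Suppose instead that color $a$ does not occur within distance $3\ell$ of the window. A set of $k$ blocks satisfying (6) has $k\ge g/4$ and $\tau\le2^{d+4}k$. It is determined by the tiles it meets, together with $2^d$ bits for each cube counted in $\tau$. There are thus at most $e^{M_dk}$ such sets, where $M_d$ depends only on $d$. So $a$ is seen with probability at most $\sum_{k\ge g/4}e^{M_dk}\delta^{7^{-d}k}$.

We fix $\delta$ so small that both bounds are at most $e^{-3g}\le m^{-3}$. Outside an event of probability $O(m^{-2})$, the following then hold.

- Every tile meeting $\Gamma$ is active.
- Every active tile is within distance $O(g)$ of $\Gamma$, since a box containing both colors meets $\Gamma$.
- Both colors occur among the cells drawn in step 1, so one of the paths meets $\Gamma$.
- The mean of every pure tile lies on the correct side of $\theta/2$.

The exceptional event contributes $o(1)$ to the expected loss and cost. Off it, Lemma 5.1 shows that step 2 finds every tile meeting $\Gamma$ and examines $O(S/g)$ tiles. Step 1 examines $O(N)$ tiles. Each examination reads $O(g^d)$ cells, so the cost is $O(Sg^{d-1})$.

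The remaining tiles miss $\Gamma$. Each of their components therefore has a single color, and step 3 assigns it correctly. Errors occur only in the deterministic family of $O(S/g)$ tiles near $\Gamma$. By (9) and (7), their expected number is $O(S/g+\nu_\Lambda(B))=O(S)$. This proves the upper bound in (a).

We now prove the lower bounds for $d\ge3$. Let $M_0$ be a large constant depending only on $d$. Let $D$ be the least power of two with $D^{d-1}\ge(M_0+2d)N$, so that $D\asymp m^{1/(d(d-1))}$. Divide the upper half $\{x_d\ge N/2\}$ into cubes of side $D$, called *rooms*. Their number is $m/(2D^d)\asymp S/D$.

In the local coordinates $\{0,\dots,D-1\}^d$ of a room, its *pole* is

$$\{x_1=0,\ x_2=\dots=x_{d-1}=D/2\}.$$

An *appendage* is a set $A\subset\{1,\dots,D-2\}^d$ with at most $M_0D$ boundary faces, such that the union of $A$ and the pole is connected and has connected complement in the room.

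Let $B$ consist of the lower half, all poles, and at most one appendage in each room. Then (A1) holds. The edge has at most $S+(M_0+2d)D\cdot m/(2D^d)\le2S$ faces. An appendage has at most $M_0D^2$ cells, so $|B|/m\to1/2$. Thus (A2) holds as well.

LEMMA 5.5. *Suppose that a procedure has maximal expected loss at most $KS$ and maximal expected cost $qS$. Let $\Pi$ be a distribution on appendages. Then there is a procedure for a single room, reading a set $R$ and returning a set $\hat A$, such that*

$$E_0|R|\lesssim qD,\qquad E_0|\hat A|\lesssim KD,\qquad E_\Pi|\hat A\triangle A|\lesssim KD. \tag{13}$$

*Here $E_0$ refers to a room without an appendage, and the constants depend only on $d$.*

PROOF. Independently in each room, place no appendage with probability $1/2$, and otherwise draw one from $\Pi$. By Markov's inequality there is a room in which the expected cost and the expected loss are both at most three times their averages over rooms. Treat everything outside this room as internal randomization. Let $\hat A$ be the part of $\hat B$ in the room and off the pole. Conditioning on the presence or absence of the appendage at most doubles each expectation. ∎

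Each appendage below consists of a thin *stalk* $G$, a solid cubic *head* $H$ of side $h\le D^{1/(d-1)}$, and possibly a link of at most $D$ cells. We write $v=h^d$. Heads need not be dyadic.

*Lower bounds in* (a) *and* (b). Let $j$ be either 0 or a link length with $|\Lambda_j|\le D$. Choose the following independently:

- a root $o=(D/2,\dots,D/2,o_d)\in\mathbb Z^{d-1}$, with $o_d$ uniform on the integers in $[D/2,5D/8)$;
- an integer $T$, uniform in $[D/2,3D/4)$;
- a slope $U$, uniform on $[-1/8,1/8]^{d-1}$.

If $j>0$, draw a link from the distribution $\pi_j$ of Lemma 5.4(iii) and translate it to start at $(1,o)$. Its end is $(j,o+w_j)$, where $w_j$ is not random. Put $w_0=0$ and

$$X(i)=o+w_j+(i-j)U.$$

For $j<i\le T$, the slice of $G$ in $\{x_1=i\}$ is the lattice box spanned by $\lfloor X(i-1)\rfloor$ and $\lfloor X(i)\rfloor$. It has at most $2^{d-1}$ cells. The head has least corner $(T+1,\lfloor X(T)\rfloor)$.

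The union of link, stalk and head is an appendage. It is connected to the pole and has $O(D)$ boundary faces. Outside the slices occupied by the link, it meets each line parallel to the second axis in an interval, so the cells of the complement there are connected to the walls of the room. Within those slices the same conclusion follows from the definition of a link. The walls minus the pole are connected.

Given $j$, every cell $x$ satisfies

$$P(x\in H)\lesssim v/D^d,\qquad P(x\in G)\lesssim D^{-1}(x_1-j)^{2-d}\,1\{x_1>j\}. \tag{14}$$

The first bound holds because the corner of $H$ has point probabilities $O(D^{-d})$. For the second, the slope spreads each of the coordinates $2,\dots,d-1$ over a range of order $x_1-j$, and the root spreads the last coordinate over a range of order $D$.

Take $h=\lfloor D^{1/(d-1)}\rfloor$, so that $v/D\gtrsim m^{1/d^3}$. Allow $j$ to be random, put $\omega=(j,o,T,U)$, and apply Lemma 5.5. Under $P_0$ let $\omega$ have the same distribution and be independent of everything else. Consider the event $W=\{|\hat A\cap H|<v/2\}$. By (13) and (14),

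$$P_0(W^c)\lesssim KD^{1-d}\to0,\qquad P_\Pi(W)\lesssim KD/v\lesssim m^{-1/(2d^3)}.$$

Let $I$ be the Kullback–Leibler divergence of the joint law of $\omega$ and the run of the procedure under $P_0$, relative to that under $P_\Pi$. Data processing gives

$$I\ge P_0(W)\log\frac1{P_\Pi(W)}-\log2\ge\frac{\log m}{5d^3}. \tag{15}$$

For an upper bound on $I$, condition on $\omega$ and reveal at the outset all observations in the translate of $\Lambda_j$ that contains the link. This can only increase the divergence. That box is disjoint from $G\cup H$, and outside it the means are determined by $\omega$. By the chain rule,

$$I\le E\,I_j+\tfrac12\theta^2E_0|R\cap(G\cup H)|, \tag{16}$$

where $I_0=0$ and $I_j=E_0(-\log Z_{\pi_j})$. Also, since $d\ge3$,

$$E_0|R\cap H|\lesssim qDv/D^d\lesssim qD^{-1/2}.$$

For (a), take $j=0$, which is possible for every $\theta$. Let $t=1+\lfloor q^{1/(d-1)}\rfloor$. The stalk has $O(t)$ cells with $x_1\le t$. By (13) and (14), the expected number of its other cells that are read is $O(qt^{2-d})=O(t)$. So (15) and (16) give

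$$\log m\lesssim1+q^{1/(d-1)}+qD^{-1/2}.$$

Hence $q\gtrsim(\log m)^{d-1}$.

For (b), let $\ell=\lceil m^\varepsilon\rceil$, with $\varepsilon$ so small that $|\Lambda_{2\ell}|\le D$. In particular $\ell\le D^{1/2}$. Take $j$ uniform on $\{\ell+1,\dots,2\ell\}$. Averaging (14) over $j$ gives

$$P(x\in G)\lesssim\frac{\log\ell}{\ell D}.$$

If $q\le\ell$, then (13), (16) and Lemma 5.4(iii) give $I\lesssim\log\ell$, with a constant depending only on $d$ and $\theta$. For small $\varepsilon$ this contradicts (15). Hence $q>m^\varepsilon$, which is (b).

For (c) we need stalks that remain hidden even when the position of the head is known. Call $\theta$ *faint* if the following holds for some $p>1$. For all large $D$ and all $h\le D^{1/(d-1)}$, there are a random parameter $\omega$ and a random appendage $G\cup H$ such that $G\cap H=\emptyset$, the head $H$ is determined by $\omega$, and

$$\max_xP(x\in H)\lesssim v/D^d,\qquad \sup_\omega E_0Z_\omega^p\lesssim1. \tag{17}$$

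Here $Z_\omega$ is $Z_\pi$ for the conditional law $\pi$ of $G$ given $\omega$. Let $\theta_0$ be the supremum of those $\theta^*$ for which every $\theta<\theta^*$ is faint.

LEMMA 5.6. *We have $\theta_0>0$ for every $d\ge3$, and $\liminf_{d\to\infty}\theta_0^2/(2\log d)\ge1$.*

PROOF. *Positivity.* We adapt the multiscale idea of Häggström and Mossel (1998) to paths with both ends fixed. Use the preceding construction with $j=0$ and $\omega=(o,T,U)$, but now put

$$X(i)=o+iU+\frac1{200}\sum_s\sum_ys^{3/4}V_{s,y}\Big(1-\frac{|i-y|}s\Big)_+ .$$

Here $s=1,2,4,\dots$, the index $y$ runs over the multiples of $s$ in $[s,T-s]$, and the $V_{s,y}$ are independent and uniform on $[-1,1]^{d-1}$. The added term is $O(D^{3/4})$, vanishes at $0$ and $T$, and has increments smaller than $1/8$. So we still have an appendage, the head is unchanged, and each slice of $G$ has at most $2^{d-1}$ cells.

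Given $\omega$, let $G'$ and $X'$ be independent copies of $G$ and $X$. Fix $0=i_0<i_1<\dots<i_k\le T$ and put $a_r=\min(i_r-i_{r-1},T-i_r)$. If $G$ and $G'$ meet in slice $i_r$, then $|X(i_r)-X'(i_r)|\le4$.

If $a_r\ge2$, choose $s$ with $2s\le a_r<4s$, and let $y$ be the multiple of $s$ nearest to $i_r$. The corresponding tent function occurs in the sum. It is at least $1/2$ at $i_r$ and vanishes at $i_1,\dots,i_{r-1}$. Integrating over its coefficient alone bounds the conditional probability that $|X(i_r)-X'(i_r)|\le4$ by a constant times $s^{-3(d-1)/4}\le s^{-3/2}$. If $a_r<2$, we use the bound 1. Doing this for $r=k,k-1,\dots,1$ gives

$$P(G\text{ and }G'\text{ meet in slices }i_1,\dots,i_k)\le\prod_{r=1}^kM_1(1+a_r)^{-3/2}.$$

The sum of the right side over $i_1<\dots<i_k$ is at most $M_2^k$, where $M_1$ and $M_2$ depend only on $d$. With $\beta=\exp(2^{d-1}\theta^2)-1$ we get

$$E_0Z_\omega^2=Ee^{\theta^2|G\cap G'|}\le E\prod_{i=1}^T\big(1+\beta1\{G,G'\text{ meet in slice }i\}\big)\le\sum_{k\ge0}(\beta M_2)^k.$$

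This is bounded when $\theta$ is small.

*Large $d$.* We use oriented paths and a fractional moment, in the spirit of Cox and Durrett (1983) and Evans and Derrida (1992). Let $\omega=z$ be uniform on the integer points of $[D/8,D/4]^d$. Let $G$ be a uniformly chosen increasing lattice path from $x^0=(1,D/2,\dots,D/2)$ to $x^0+z$, and let $H$ have least corner $x^0+z+e_1$. As before, this is an appendage and the first part of (17) holds.

Put $T=\sum_i z_i$. Then $G-x^0$ is the trace of a random walk $\Xi$ conditioned on $\Xi_T=z$, where $\Xi$ steps in the $i$th positive direction with probability $z_i/T\in[1/(2d),2/d]$. Let $\varphi(t)=\max_xP(\Xi_t=x)$. This function is nonincreasing, and

$$\varphi(t)\le t!\,(2/d)^t,\qquad \varphi(t)\le e\,t^{1/2}(2d/t)^{d/2}. \tag{18}$$

The first bound is immediate. For the second, write the multinomial vector $\Xi_t$ as independent Poisson variables conditioned on having sum $t$. A Poisson law with mean $\mu$ has point masses at most $\mu^{-1/2}$, and the conditioning event has probability at least $1/(e\sqrt t)$. By Stirling's formula we also have $P(\Xi_T=z)\gtrsim T^{-(d-1)/2}$.

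Fix $0<\alpha<1$ and put $\zeta_x=\exp(\theta Y_x-\theta^2/2)$. The moment $E_0Z_\omega^{1+\alpha}$ is the expectation of $Z_\omega^\alpha$ when the stalk $G$ is present. Given $G$ and the data on $G$, the conditional mean of $Z_\omega$ is

$$E_{G'}\prod_{x\in G\cap G'}\zeta_x\le\sum_FP(G'\supset F)\prod_{x\in F}\zeta_x,$$

where $F$ runs over the subsets of $G$ that contain both ends. Jensen's inequality and the subadditivity of $y\mapsto y^\alpha$ give

$$E_0Z_\omega^{1+\alpha}\le E_G\sum_FP(G'\supset F)^\alpha\gamma^{|F|},\qquad\gamma=e^{\alpha(1+\alpha)\theta^2/2}.$$

Suppose that $F$ divides $G$ into stretches of $t_1,\dots,t_k$ steps. Then

$$P(G'\supset F)\le\prod_{i=1}^k\varphi(t_i)\Big/P(\Xi_T=z).$$

The longest stretch has at least $T/k$ steps. By (18), its factor divided by the denominator is $O(k^d)$. Summing over its position and over the other lengths yields

$$E_0Z_\omega^{1+\alpha}\lesssim\sum_{k\ge1}k^{d+1}\gamma^{k+1}\Sigma^{k-1},\qquad\Sigma=\sum_{t\ge1}\varphi(t)^\alpha. \tag{19}$$

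It remains to bound $\Sigma$. By (18), $\varphi(t)\le(4/d)2^{-t}$ for $t\le d/4$. By monotonicity, $\varphi(t)\le(4/d)2^{-\lfloor d/4\rfloor}$ for $d/4<t\le4d^2$. By (18) again, $\varphi(t)\le e\,t^{1/2-d/4}$ for $t>4d^2$. Hence $\Sigma\le M_\alpha d^{-\alpha}$ for large $d$, where $M_\alpha$ depends only on $\alpha$. The series (19) is therefore bounded, uniformly in $z$ and $D$, whenever

$$\theta^2<\frac{2\log d-(2/\alpha)\log M_\alpha}{1+\alpha}.$$

Since $\alpha$ may be arbitrarily small, the lemma follows. ∎

*Lower bound in* (c). Let $\theta<\theta_0$. Take the appendage in (17) with $h=\lceil(MKD)^{1/d}\rceil$, where $M$ is a large constant. This is permitted because $K=o(D^{1/(d-1)})$. Apply Lemma 5.5 and put

$$W=\{R\cap H=\emptyset,\ |\hat A\cap H|<v/2\}.$$

By (13) and (17),

$$P_0(W^c)\lesssim qvD^{1-d}+KD^{1-d}\lesssim qMKD^{2-d}+o(1).$$

Let $P_*$ be the law under which the stalk is present and the head is absent. Its density with respect to $P_0$ is $Z_\omega$. Hölder's inequality and (17) give

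$$P_*(W^c)\lesssim P_0(W^c)^{1-1/p}.$$

On $W$ no cell of $H$ is read, so $P_\Pi(W)=P_*(W)$. If $qMKD^{2-d}$ were below a small constant, we would have $P_\Pi(W)\ge1/2$, and hence

$$E_\Pi|\hat A\triangle A|\ge v/4\ge MKD/4.$$

For large $M$ this contradicts (13). Therefore $qS\gtrsim SD^{d-2}/K\asymp m/(KD)$, which completes (c).

The orders in (a) and (c) differ at $K=K_0$, so no $\theta$ can satisfy $\theta_c<\theta<\theta_0$. Thus $\theta_0\le\theta_c$, and (3) follows from Lemmas 5.4(ii) and 5.6.

*The remaining lower bounds.* Let $d\ge2$ and fix a power of two $h$. On top of the lower half of $\Lambda$, choose $(N/2h)^{d-1}$ cubes of side $h$ at spacing $2h$. Let $B$ consist of the lower half together with each of these cubes independently with probability $1/2$. Every outcome satisfies (A1) and (A2), since its edge has at most $S\{1+2(d-1)2^{1-d}\}\le2S$ faces.

For $h=1$, any procedure misclassifies each chosen cell with probability at least $P(\mathcal N(0,1)>\theta/2)$. This proves the first assertion of the Theorem.

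For general $h$, suppose that the expected cost is less than half the number of chosen cubes. Then on average more than half of them are never read. Each unread cube contributes $h^d/2$ to the expected loss, which is therefore at least $2^{-d-1}hS$. Choosing $h>2^{d+1}K$ gives the lower bound in (d). This completes the proof of the Theorem. ∎
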